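# When Features Stop Helping: Entrywise Minimax Rates for Inductive Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive robust PCA recovers a low-rank $n\times n$ matrix with $d$ known features per row and column, after up to $z$ entries of each row and column have been corrupted. Niranjan, Rajkumar and Tulabandhula proved an entrywise guarantee for this problem and asked for its minimax rates. Under Gaussian noise of level $\sigma$, we determine the entrywise minimax error *for each feature matrix separately*, up to factors polynomial in the rank, the incoherence and $\log n$. Two consequences follow. First, against corruptions independent of the noise, exactly correct random features are no better than no features once $z\ge\sqrt{n/d}$, the square root of the known corruption rate. Second, corruptions that depend on the noise are polynomially more harmful. Even in ordinary robust PCA they raise the optimal error from $\sigma(z+\sqrt n)/n$ to $\sigma\sqrt{z/n}$. The lower bounds use rank-one matrices. The matching algorithm needs no assumption on condition numbers or signal strength.

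## 1 INTRODUCTION

In *inductive robust PCA* one observes
$$M=L^*+S^*+N^*,\qquad L^*=F^\top W^*F,$$
where $F\in\mathbb R^{d\times n}$ is a known feature matrix, $W^*$ has rank $r$, $S^*$ has at most $z$ nonzero entries per row and column, and $N^*$ is noise. Let $F$ have incoherence $\mu$ and condition number $\kappa$. Niranjan, Rajkumar and Tulabandhula (2017), henceforth NRT, show that iterative hard thresholding tolerates $z=O(n/d)$ and reaches
$$\|\widehat L-L^*\|_\infty\le\epsilon+3\mu^2d\kappa^2\|N^*\|_\infty .$$
They close by asking for minimax rates, and whether the dependence on $\kappa$ and a factor $d/r$ in the corruption rate can be removed. We find how far the entrywise guarantee can be improved when $N^*$ has independent $\mathcal N(0,\sigma^2)$ entries. Table 1 gives three special cases.

**Table 1.** Minimax entrywise error in units of $\sigma/n$, up to logarithmic factors. Rank and incoherence are polylogarithmic, and no signal strength is assumed.

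| Features | $S^*$ independent of $N^*$ | $S^*$ may depend on $N^*$ |
|---|---|---|
| None ($F=I$) | $z+\sqrt n$ | $\sqrt{zn}$ |
| $d$ equal clusters | $z+\sqrt d$ | $z+\sqrt{zd}$ |
| $d$ random signs | $\min\{z\sqrt d,\ z+\sqrt n\}$ | $\min\{z\sqrt d,\ z+\sqrt z\,(nd)^{1/4}\}$ |

### 1.1 THE VALUE OF FEATURES: MOTIVATION

Features allow one row to be estimated from a linear combination of many rows. This averages out noise, but it can add up the small biases that outliers leave in each row.

**Example 1.1 (Two equally good feature matrices).** Let $d=\sqrt n$ and $z=n^{1/4}$, with outliers independent of the noise. Cluster indicators and random signs both have $\mu,\kappa=O(1)$, so the guarantee of NRT treats them alike. Yet the optimal error is about $\sigma n^{-3/4}$ for clusters and about $\sigma n^{-1/2}$ for random signs. The latter is achievable without any features.

### 1.2 RELATED WORK

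**Transductive setting:** Netrapalli et al. (2014) analyze hard thresholding at the rate $z=O(n/r)$. Minimax rates in Frobenius norm appear in Agarwal et al. (2012), Klopp et al. (2017) and Shen and Xia (2023); the last also gives entrywise upper bounds. Chen et al. (2021) obtain entrywise error $O(\sigma\sqrt{\log n/n})$ for well-conditioned matrices of bounded rank, when the outliers have random locations and random signs.

Small dense perturbations that depend on the sample are used in the PCA lower bounds of d'Orsi et al. (2020) and Awasthi et al. (2020). These are the closest precedents for our second construction, though they concern Euclidean recovery of principal components. Canonne et al. (2023) separate oblivious from adaptive contamination in mean testing.

**Inductive setting:** Chiang et al. (2016) and Xue et al. (2017) prove exact recovery without noise. Without outliers, Yang and Ma (2026) show that features replace the ambient dimension in the error of noisy matrix completion. We know of no earlier entrywise minimax lower bound for inductive robust PCA.

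In regression, it is known that $d$ features can amplify a uniformly small bias by $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Maran and Szepesvári (2025) relate this to Lebesgue constants. The duality we use for such bias–variance tradeoffs is classical (Donoho, 1994). We also borrow the matching of characteristic functions from Cai and Jin (2010) and Kotekal and Gao (2024).

### 1.3 OUR CONTRIBUTIONS

1. *Lower bounds (Sections 3.2 and 3.3):* We bound the error below by explicit functionals of $F$, one for each kind of adversary, at every signal strength.
2. *Algorithm (Sections 2.4 and 3.4):* One estimator attains both functionals, with no dependence on any condition number.
3. *Examples (Section 4):* We evaluate the functionals and obtain Table 1.

## 2 PROBLEM SETUP

### 2.1 NOTATION AND PRELIMINARIES

For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_2$ is the spectral norm. A matrix $E$ is *$z$-sparse* if each row and column has at most $z$ nonzero entries, where $z\ge1$ is an integer. The Schur test then gives $\|E\|_2\le z\|E\|_\infty$.

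We write $\ell=\log n$. The letters $c,C$ denote positive absolute constants, and $n$ exceeds an absolute constant. In algorithms and proofs we rescale so that $\sigma=1$.

Let $F$ have rank $d$ and row space $\mathcal F$, and let $P$ be the orthogonal projector onto $\mathcal F$. Define $\mu\ge1$ by $\max_i\|Pe_i\|_2=\mu\sqrt{d/n}$. The ways of representing the $i$th feature vector form the set
$$\mathcal W_i=\{w\in\mathbb R^n: Fw=Fe_i\}=e_i+\mathcal F^\perp .$$
Given a signal strength $s\ge0$, put $q(w)=z\sqrt{nd}\,\|w\|_2$ and define (with $0/0=0$)
$$\Phi=\max_i\min_{w\in\mathcal W_i}\Big\{z\|w\|_1+\sqrt n\,\|w\|_2\Big\},\tag{1}$$
$$\Psi=\max_i\min_{w\in\mathcal W_i}\Big\{z\|w\|_1+\sqrt n\,\|w\|_2+\frac{q(w)}{s+\sqrt{q(w)}}\Big\}.\tag{2}$$
These satisfy
$$\max(z,\sqrt d)\le\Phi\le\Psi\le3z\mu\sqrt d.\tag{3}$$
For the upper bound, take $w=Pe_i$. For the lower bound, note that $\|w\|_2\ge\|Pe_i\|_2$ on $\mathcal W_i$. Also, if a nonzero $f\in\mathcal F$ has its largest absolute coordinate at $i$, then $\langle w,f\rangle=f_i$ forces $\|w\|_1\ge1$.

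### 2.2 ASSUMPTIONS

The class $\mathcal L(a,s)$ consists of the matrices $L$, not necessarily symmetric, with the following properties.

1. *Feasibility:* $L=PLP$.
2. *Incoherence:* The projectors $\Pi_U,\Pi_V$ onto the column and row spaces of $L$ have diagonal entries at most $a/n$. In particular $\operatorname{rank}L\le a$. For rank $r$ and incoherence $\mu_0$, one has $a=\mu_0^2r$.
3. *Signal strength:* Every nonzero singular value is at least $s\sigma$. Taking $s=0$ removes this assumption.

An adversary knows $L^*$ and chooses a possibly random $z$-sparse $S^*$. It is *oblivious* if $S^*$ is independent of $N^*$, and *adaptive* if any dependence is allowed.

Let $R_{\rm obl}$ be the infimum of those $\epsilon$ for which some randomized estimator achieves $\|\widehat L-L^*\|_\infty\le\epsilon$ with probability at least $2/3$, for all $L^*\in\mathcal L(a,s)$ and all oblivious adversaries. Define $R_{\rm ad}\ge R_{\rm obl}$ likewise.

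### 2.3 CORRUPTION RATE

NRT assume incoherence of $F$ alone, which is the case $a=\mu^2d$, $s=0$. The worst case over features is then simple, and low rank is of no use.

**Proposition 2.1 (Feature incoherence alone).** *Let $a=\mu^2d$ and $s=0$.*

*(i) If $z\le n/(10\mu^2d)$, then $R_{\rm ad}\le C\sigma\sqrt\ell\,\mu^2dz/n$.*

*(ii) For the indicators of $d$ clusters of size $m=n/d\ge C$, we have $R_{\rm obl}\ge c\sigma dz/(n\ell)$, and $R_{\rm obl}=\infty$ once $z\ge m/2$. Both hold already for rank at most one.*

The proof is in Appendix B. Thus $\kappa$ can be removed, but the factor $d/r$ cannot; the latter is the familiar block obstruction. Our main results concern the regime $a\ll d$, where low rank does matter.

### 2.4 ALGORITHM

We use two operations.

1. *Entrywise hard thresholding*, as in NRT. The matrix $\operatorname{Clean}(M,\widetilde L,\zeta)$ equals $M$ where $|M_{ij}-\widetilde L_{ij}|\le2\zeta$, and equals $\widetilde L$ elsewhere.
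2. *Reconstruction.* Let $Z_\tau=\widehat U\widehat\Sigma\widehat V^\top$ be the part of the SVD of $Z$ with singular values above $\tau$. Given approximations $\bar U,\bar V$ of $\widehat U,\widehat V$, set
$$\operatorname{Rec}(A,Y,Z_\tau)=(AY\bar V)\,(\bar U^\top Z_\tau\bar V)^{-1}\,(\bar U^\top YA^\top),$$
which is zero if $Z_\tau=0$. This is a weighted form of the generalized Nyström approximation (see Nakatsukasa, 2020).

Let $\pi$ denote Euclidean projection onto $\{x\in\mathcal F:\|x\|_\infty\le\sqrt{a/n}\}$. Fix a large constant $C_1$ and then a larger constant $C_2$.

**Algorithm 1.** Return zero if any step is undefined.

1. For each $i$, choose $w_i\in\mathcal W_i$ whose cost is within a factor 2 of the minimum in (1) (oblivious case) or (2) (adaptive case). Let $A$ have rows $w_i^\top$, and let $\Lambda$ be the largest of these costs.
2. Draw a standard Gaussian matrix $\Gamma$. Set $M'=M+\Gamma$ and $M''=M-\Gamma$, the usual splitting of Gaussian noise.
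3. Set $\zeta=C_1\sqrt{a\ell}$ and $L_0=0$. Let $T$ be the least integer with $2^T\zeta\ge2\sqrt a(\|M'\|_\infty+\zeta)$, and put $\zeta_t=2^{T-t}\zeta$.
4. For $t=0,\dots,T-1$:
   - Set $Z=\operatorname{Clean}(M',L_t,\zeta_t)$ and $\tau=16(z\zeta_t+n/\sqrt a)$.
   - Choose $\bar U,\bar V$ within spectral distance $1/2$ of $\widehat U,\widehat V$, with all row norms at most $\sqrt{a/n}$.
   - Set $L_{t+1}=\operatorname{Rec}(I,Z,Z_\tau)$.
5. Set $Z=P\operatorname{Clean}(M',L_T,\zeta)P$ and $\tau=C_2a\ell\Lambda$. Obtain $\bar U,\bar V$ by applying $\pi$ to each column of $\widehat U,\widehat V$.
6. Return $\widehat L=\operatorname{Rec}(A,\operatorname{Clean}(M'',L_T,\zeta),Z_\tau)$.

### 2.5 COMPUTATIONAL COMPLEXITY

There are $O(\log(n+\|M'\|_\infty))$ iterations, each using one SVD and two convex feasibility problems. For Step 1, it suffices to minimize $\|w\|_1$ over $\mathcal W_i$ subject to $\|w\|_2\le2^j\|Pe_i\|_2$, for $O(\log n)$ values of $j$. Indeed, a minimizer has $\|w\|_2\le\|w\|_1\le\|Pe_i\|_1$, and doubling $\|w\|_2$ at most doubles either cost.

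## 3 ANALYSIS

### 3.1 PROOF OUTLINE

Sparse outliers can conceal any dense perturbation with entries of size about $z/n$. By duality, $\mathcal F$ contains a vector $h=h_1+h_2$ with one large coordinate, where $h_1$ is small in $\ell_\infty$ and $h_2$ is small in $\ell_2$. We perturb the left factor of a rank-one matrix by $\pm h$.

1. *Oblivious case:* The outliers conceal $h_1$, and the noise conceals $h_2$.
2. *Adaptive case:* We draw the right factor at random and rotate it against one linear combination of the rows of the noise. This preserves the joint law and cancels a much larger $h_2$ exactly. What remains is spread over all rows, where outliers conceal it.

### 3.2 OBLIVIOUS CASE

**Theorem 3.1 (Oblivious case: lower bound).** *Suppose $\mathcal F$ contains a vector $v\ne0$ with $n\|v\|_\infty^2\le\frac a2\|v\|_2^2$. Then for all $s\ge0$ and $1\le z\le n$,*
$$R_{\rm obl}\ge\frac c{\log n}\cdot\frac{\sigma\Phi}n .$$

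**Remark 3.1.** The hypothesis says that the class contains a rank-one matrix, with a factor 2 to spare. It holds for every $a\ge2$ if the features include an intercept.

*Proof.* Normalize $\|v\|_\infty=1$. First let $z\ge3\ell$, and put $\gamma=c_0/\sqrt\ell$, with $c_0$ from Lemma 3.2. Lemma 3.1 gives $h=h_1+h_2\in\mathcal F$ with
$$\|h_1\|_\infty\le\gamma z/n,\qquad\|h_2\|_2\le\gamma/\sqrt n,\qquad\|h\|_\infty=\gamma\Phi/n .$$
For large $\rho$, both matrices $L_\pm=(\rho v\pm h)v^\top$ lie in $\mathcal L(a,s)$.

Take $S_\pm$ from Lemma 3.2 with $B=h_1v^\top$. The observations are
$$M_\pm=\rho vv^\top\pm h_2v^\top+(\pm B+S_\pm+N^*).$$
Since $\|h_2v^\top\|_F\le\gamma$, deleting the second term changes each law by at most $\gamma$ in total variation. So the laws of $M_\pm$ are within $0.03$ of each other. As $\|L_+-L_-\|_\infty=2\|h\|_\infty$, we get $R_{\rm obl}\ge\gamma\Phi/n$.

For any $z$, the same argument with $h_1=0$, $S_\pm=0$ and $\|h_2\|_2\le0.01/\sqrt n$ gives $R_{\rm obl}\ge0.01\mu\sqrt d/n$. By (3),
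$$R_{\rm obl}\ge c\Psi/(n\ell)\quad\text{when }z<3\ell.\tag{4}$$
This covers the remaining case. ∎

**Lemma 3.1 (Duality).** *Let $\alpha_1,\alpha_2\ge0$, and suppose that for some $i$ we have $\alpha_1\|w\|_1+\alpha_2\|w\|_2\ge\epsilon>0$ on $\mathcal W_i$. Then there is $h=h_1+h_2\in\mathcal F$ with $\|h_1\|_\infty\le\alpha_1$, $\|h_2\|_2\le\alpha_2$ and $\|h\|_\infty=\epsilon$.*

*Proof.* Let $\mathcal K$ be the compact convex set of all sums $h_1+h_2$ obeying the two norm bounds. By the minimax theorem,
$$\epsilon\le\inf_{y\in\mathcal F^\perp}\max_{h\in\mathcal K}\langle h,e_i+y\rangle=\max_{h\in\mathcal K\cap\mathcal F}h_i .$$
Scale a maximizer down. ∎

**Lemma 3.2 (Outliers conceal a small dense matrix).** *There is a constant $0<c_0\le0.01$ with the following property. Let $3\ell\le z\le n$ and $\|B\|_\infty\le c_0z/(n\sqrt\ell)$. Let $N$ have i.i.d. centered Gaussian entries of variance at least $1/2$. Then there are random $z$-sparse $S_+,S_-$, independent of $N$, such that $B+S_++N$ and $-B+S_-+N$ are within $0.01$ in total variation.*

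*Proof.* Extra independent noise only decreases the distance, so assume the variance is $1/2$. Let $\phi$ be the density of an entry of $N$.

Fix a real Schwartz function $k$ whose Fourier transform equals 1 on $[-1,1]$. Put $\omega=5\sqrt\ell$ and $k_\omega(y)=\omega k(\omega y)$. For an entry $b$ of $B$, let
$$m(y)=k_\omega(y-b)-k_\omega(y+b).$$
Then $\int m=0$ and $\|m\|_1\le2|b|\omega\|k'\|_1$. For small $c_0$, the positive and negative parts $m_\pm$ therefore have a common mass $p\le z/(6n)$. Define probability measures
$$\nu_+=\frac{\delta_b+m_-}{1+p},\qquad\nu_-=\frac{\delta_{-b}+m_+}{1+p}.$$
With $g=\phi-\phi*k_\omega$, we have
$$(1+p)(\nu_+-\nu_-)*\phi=(\delta_b-\delta_{-b})*g .$$
The transform $\hat g(\xi)=e^{-\xi^2/4}(1-\hat k(\xi/\omega))$ vanishes on $[-\omega,\omega]$. By Cauchy–Schwarz and Plancherel,
$$\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)\le Ce^{-\omega^2/8}\le Cn^{-3}.$$

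Draw the entries of $\pm B+S_\pm$ independently from the corresponding measures $\nu_\pm$. After $N$ is added, the two matrix laws are within $C/n$. Some row or column of $S_\pm$ has more than $z$ nonzero entries with probability at most $2n(e/6)^z\le2/n$. Replace $S_\pm$ by zero in that event. ∎

### 3.3 ADAPTIVE CASE

**Theorem 3.2 (Adaptive case: lower bound).** *If $a\ge C\mu^2\log n$, then for all $s\ge0$ and $1\le z\le n$,*
$$R_{\rm ad}\ge\frac c{\mu^2\log^{3/2}n}\cdot\frac{\sigma\Psi}n .$$

**Remark 3.2.** In both theorems, the outliers can be confined to a Bernoulli random set of density $z/(6n)$ that is independent of $L^*$ and $N^*$. This is because $p\le z/(6n)$ in Lemma 3.2 for every admissible $B$. So randomly placed outliers do not escape either bound.

*Proof.* Put $\beta=2\mu\sqrt\ell$ and $c_1=1/200$. Call $x\in\mathcal F$ *typical* if $\|x\|_\infty\le\beta$ and $\|x\|_2\ge c_1\sqrt n$.

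A draw from $\mathcal G=\mathcal N(0,\frac ndP)$ is typical with probability at least $0.98$. Indeed, its coordinates have variance at most $\mu^2$, and $\Pr(\chi_d^2\le c_1^2d)\le(c_1\sqrt e)^d$. We take the constant in the theorem large enough that $a\ge16\beta^2/c_1^2$. Theorem 3.1 then applies, and by (4) we may assume $z\ge3\ell$.

*Step 1: the perturbation.* Let $\lambda=z\sqrt d/(s+\Psi)$, and let $i$ attain the maximum in (2). For every $w\in\mathcal W_i$, one of the three terms in (2) is at least $\Psi/3$. If it is the third, then $\sqrt{q(w)}\ge\Psi/3$, and hence $q(w)\ge\Psi(s+\Psi)/9$. In all cases
$$z\|w\|_1+\max(1,\lambda)\sqrt n\,\|w\|_2\ge\Psi/9 .$$
If $\lambda\le1$, then $\Phi\ge\Psi/9$ and Theorem 3.1 finishes the proof.

Otherwise, set $\gamma=c_0c_1^2/(4\beta^2\sqrt\ell)$ and $\epsilon=\gamma\Psi/(9n)$. Lemma 3.1 gives $h=h_1+h_2\in\mathcal F$ with
$$\|h_1\|_\infty\le\gamma z/n,\qquad\|h_2\|_2\le\gamma\lambda/\sqrt n,\qquad\|h\|_\infty=\epsilon .$$
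Fix a typical $x_0$ and put
$$u=\frac{2(s+\Psi)}{c_1^2n}\,x_0 .$$
Since $\|u\|_2\ge2\epsilon\sqrt n$, we have $\|u\pm h\|_2\ge\|u\|_2/2$ and $\|u\pm h\|_\infty\le2\|u\|_\infty$. For typical $x$, the matrix $(u\pm h)x^\top$ therefore has singular value at least $s+\Psi$. Both of its factors satisfy $\sqrt n\|\cdot\|_\infty\le(4\beta/c_1)\|\cdot\|_2$. So it lies in $\mathcal L(a,s)$.

*Step 2: the rotation.* Write $h_2=\|h_2\|_2\,\eta$ with $\eta$ a unit vector. Define $\theta\in[0,\pi/2)$ by $\tan\theta=\sqrt{2n/d}\,\|h_2\|_2$. Since $\Psi\ge z$,
$$\tan\theta\le\frac{\sqrt2\,\gamma z}{s+\Psi}\le1.\tag{5}$$
Draw $x,y\sim\mathcal G$ and two matrices $H,H'$ with i.i.d. $\mathcal N(0,1/2)$ entries, all independently. Define
$$x_\pm=x\cos\theta\pm y\sin\theta,\qquad y_\pm=y\cos\theta\mp x\sin\theta,$$
$$L_\pm=(u\pm h)x_\pm^\top,\qquad H_\pm=H-\eta\eta^\top HP+\sqrt{\tfrac d{2n}}\;\eta y_\pm^\top .$$
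For each sign, $x_\pm$ and $y_\pm$ are independent draws from $\mathcal G$. The matrix $H_\pm$ is $H$ with its orthogonal component $\eta\eta^\top HP$ replaced by an independent copy. Hence $N_\pm=H_\pm+H'$ is standard Gaussian and independent of $L_\pm$.

Direct expansion gives
$$\tfrac12(L_+-L_-)=hx^\top\cos\theta+uy^\top\sin\theta,\qquad\tfrac12(H_+-H_-)=-h_2x^\top\cos\theta.\tag{6}$$
The vector $h_2$ cancels in the sum of these two matrices. So $L_\pm+H_\pm=D\pm B$ for a common matrix $D$, where
$$B=h_1x^\top\cos\theta+uy^\top\sin\theta .$$
When $x$ and $y$ are typical, (5) gives
$$\|B\|_\infty\le\Big(\beta+\frac{2\sqrt2\,\beta^2}{c_1^2}\Big)\frac{\gamma z}n\le\frac{c_0z}{n\sqrt\ell}.$$

*Step 3: separation.* Fix $j$ with $|h_j|=\epsilon$. By (6), row $j$ of $\frac12(L_+-L_-)$ equals $bx_*^\top$, where $x_*\sim\mathcal G$ and $b\ge\epsilon\cos\theta\ge\epsilon/2$ is deterministic.

Let $\mathcal E$ be the event that $x,y,x_+,x_-,x_*$ are all typical, so that $\Pr(\mathcal E)\ge0.9$. On $\mathcal E$, we have $L_\pm\in\mathcal L(a,s)$ and $\|L_+-L_-\|_\infty\ge c_1\epsilon$.

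*Step 4: indistinguishability.* Condition on $(x,y,H)$. On $\mathcal E$, draw $S_\pm$ from Lemma 3.2, applied to $B$ and the noise $H'$. Off $\mathcal E$, set $S_\pm=0$. On $\mathcal E$, the conditional laws of
$$L_\pm+S_\pm+N_\pm=D\pm B+S_\pm+H'$$
are within $0.01$. For any estimator, the two conditional probabilities of an error of at least $c_1\epsilon/2$ therefore sum to at least $0.99$.

For one of the signs, such an error occurs together with $\mathcal E$ with probability at least $0.44$. For that sign, it occurs with probability at least $0.44$ given some fixed value of $L_\pm$ in $\mathcal L(a,s)$. Given this value, $N_\pm$ is still standard Gaussian, so $S_\pm$ is an adaptive adversary. Hence $R_{\rm ad}\ge c_1\epsilon/2$. ∎

### 3.4 MATCHING UPPER BOUNDS

**Theorem 3.3 (Both functionals are attained).** *Let $F$ be any feature matrix, let $L^*\in\mathcal L(a,s)$, and let $1\le z\le n/(4000a)$. With probability $1-O(1/n)$, Algorithm 1 returns a matrix of rank at most $\operatorname{rank}L^*$ with*
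$$\|\widehat L-L^*\|_\infty\le Ca^2\log n\cdot\frac\sigma n\cdot\begin{cases}\Phi&\text{for an oblivious adversary,}\\ \Psi&\text{for an adaptive adversary.}\end{cases}$$

The proof is in Appendix A. It also shows that the matrix $Z$ of Step 5 satisfies $\|Z-L^*\|_2\le C\sigma\sqrt{a\ell}\,(z+\sqrt d)$, for every $F$ and both adversaries. The losses in Table 1 beyond $z+\sqrt d$ are thus specific to entrywise recovery.

## 4 EXAMPLES

In each example $\mu\le2$ and $\mathcal F$ contains a $\pm1$ vector. So Theorem 3.1 applies for $a\ge2$, and Theorem 3.2 applies for $a\ge C\log n$.

### 4.1 NO FEATURES

For $F=I$ we have $\mathcal W_i=\{e_i\}$. Thus
$$\Phi=z+\sqrt n,\qquad\Psi=z+\sqrt n+\frac{zn}{s+\sqrt{zn}} .$$
At $z=\sqrt n$ and polylogarithmic $a$, the two minimax errors are $\sigma n^{-1/2}$ and $\sigma n^{-1/4}$, up to logarithms. This holds for every $s\le n^{3/4}$, far above the spectral norm of the noise.

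### 4.2 CLUSTER FEATURES

For $d$ equal clusters, each $w\in\mathcal W_i$ sums to 1 on the cluster of $i$. Uniform weights on that cluster minimize both norms, with $\|w\|_1=1$ and $\|w\|_2=\sqrt{d/n}$. Thus
$$\Phi=z+\sqrt d,\qquad\Psi=z+\sqrt d+\frac{zd}{s+\sqrt{zd}} .$$

### 4.3 RANDOM FEATURES

Let $F$ have independent random signs as entries, with $d\le cn$ and columns $f_i$. With probability $1-O(1/n)$, its singular values lie in $[\sqrt n/2,2\sqrt n]$, and $|\langle f_i,f_j\rangle|\le3\sqrt{d\ell}$ for all $i\ne j$. Then $\mu\le2$, and every $w\in\mathcal W_i$ satisfies
$$d=\sum_jw_j\langle f_i,f_j\rangle\le d|w_i|+3\sqrt{d\ell}\,\|w\|_1 .$$
So either $\|w\|_1\ge\frac16\sqrt{d/\ell}$ or $\|w\|_1\ge\|w\|_2\ge\frac12$. The choices $w=Pe_i$ and $w=e_i$ match these two alternatives. Within a factor $O(\sqrt\ell)$, and for $s=0$,
$$\Phi\approx\min\{z\sqrt d,\ z+\sqrt n\},\qquad\Psi\approx\min\{z\sqrt d,\ z+\sqrt z\,(nd)^{1/4}\}.$$
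We dropped a term $\sqrt n$ from $\Psi$ because $\sqrt z(nd)^{1/4}$ is the geometric mean of $z\sqrt d$ and $\sqrt n$. For $z\ge\sqrt{n/d}$, this value of $\Phi$ has the same order as without features.

## 5 CONCLUSION

At polylogarithmic rank and incoherence, $\Phi$ and $\Psi$ give the entrywise minimax error of inductive robust PCA up to logarithmic factors. Two questions remain.

1. Our dependence on $a$ is not sharp. The factor $a^2$ in Theorem 3.3 cannot be reduced below $a$, up to logarithms, by Proposition 2.1 with $\sqrt d\le z\le cn/d$. We do not know the right exponent.
2. Algorithm 1 uses Gaussian noise of known variance and knows $a$, $z$ and $s$. It would be useful to remove these requirements.

## A PROOFS: UPPER BOUNDS

Write $L=L^*$ and $r=\operatorname{rank}L\le a$.

### A.1 Proof of Theorem 3.3

The matrices $N'=N^*+\Gamma$ and $N''=N^*-\Gamma$ are independent, with $\mathcal N(0,2)$ entries. By standard Gaussian bounds, with probability $1-O(1/n)$,
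$$\|N'\|_\infty,\|N''\|_\infty\le\zeta,\qquad\|N'\|_2\le4\sqrt n,\qquad\|PN'P\|_2\le C\sqrt{d\ell}.$$

We use two facts. First, if $\|\widetilde L-L\|_\infty\le\zeta'$ and $\|N\|_\infty\le\zeta'$, then
$$\operatorname{Clean}(L+S^*+N,\widetilde L,\zeta')=L+N+E,\quad\text{with $E$ $z$-sparse and }\|E\|_\infty\le4\zeta'.\tag{7}$$
Indeed, uncorrupted entries are kept, and every output entry is within $2\zeta'$ of $\widetilde L$.

Second, the identity $(I-\Pi_V)\widehat V=(I-\Pi_V)(Z-L)^\top\widehat U\widehat\Sigma^{-1}$ gives
$$\|\widehat V-\Pi_V\widehat V\|_2\le\|Z-L\|_2/\tau.\tag{8}$$
The matrix $\Pi_V\widehat V$ has columns in $\mathcal F$ and row norms at most $\sqrt{a/n}$. Here and below, the statements for left singular vectors follow by transposition.

*The iteration.* We show by induction that $\|L_t-L\|_\infty\le\zeta_t$. The entries of $\Pi_V$ are at most $a/n$ in absolute value, and its columns have $\ell_1$ norm at most $\sqrt a$. Splitting $L=L\Pi_V$ into corrupted and uncorrupted positions gives
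$$\|L\|_\infty\le\frac{za}n\|L\|_\infty+\sqrt a\,(\|M'\|_\infty+\zeta).\tag{9}$$
This proves the base case.

At step $t$, (7) gives $\|Z-L\|_2\le4z\zeta_t+4\sqrt n\le\tau/4$. By (8), the required $\bar U,\bar V$ exist. The rows of $(Z-L)\bar V$ have norm at most
$$4z\zeta_t\sqrt{a/n}+6\sqrt n\le\tau\sqrt{a/n}.$$
Lemma A.1 now gives
$$\|L_{t+1}-L\|_\infty\le912\,(za\zeta_t/n+\sqrt a)\le\zeta_t/2 .$$
Hence $\|L_T-L\|_\infty\le\zeta$.

*The final step.* By (7), Steps 5 and 6 use $Z=L+P(N'+E')P$ and $Y=L+N''+E''$. Here $E',E''$ are $z$-sparse, with entries at most $4\zeta$ in absolute value. By (3), for large $C_2$,
$$\|Z-L\|_2\le\|PN'P\|_2+4z\zeta\le C\sqrt{a\ell}\,(z+\sqrt d)\le\frac\tau{2\sqrt a}.$$
By Weyl's inequality, $\widehat V$ has at most $r$ columns, which gives the rank claim. By (8), $\pi$ moves each column by at most $1/(2\sqrt a)$. So $\|\bar V-\widehat V\|_2\le1/2$. Also $AL=L$.

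It remains to show, for every $w=w_i$ and every column $\hat v$ of $\widehat V$, that
$$|w^\top(E''+N'')\,\pi(\hat v)|\le\tau/\sqrt n.\tag{10}$$
Lemma A.1 then bounds the error by $57\tau a/n=57C_2a^2\ell\Lambda/n$, which proves the theorem. In the estimates below, $C$ does not depend on $C_2$.

The outliers contribute
$$|w^\top E''\pi(\hat v)|\le4\zeta z\|w\|_1\sqrt{a/n}\le Ca\sqrt\ell\,\Lambda/\sqrt n .$$

*The noise, oblivious case.* The vector $\pi(\hat v)$ has norm at most 1. It is a function of $M'$, which is independent of $N''$. A union bound gives, with probability $1-O(1/n)$,
$$|w^\top N''\pi(\hat v)|\le C\sqrt\ell\,\|w\|_2\le C\sqrt\ell\,\Lambda/\sqrt n .$$
This proves (10).

*The noise, adaptive case.* Now $\hat v$ may depend on $N''$ through $S^*$. Let $Q,Q'$ project onto the top $r$ right and left singular vectors of $Z^0=L+PN'P$. These projectors are independent of $N''$. The matrix $Z^0(I-Q)=(I-Q')Z^0$ has norm at most $\|PN'P\|_2\le\tau/2$.

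Let $(\hat u,\hat\sigma,\hat v)$ be a retained singular triple of $Z$, and put
$$\Delta=\max\{\|(I-Q)\hat v\|_2,\ \|(I-Q')\hat u\|_2\}.$$
Apply $I-Q$ to $\hat\sigma\hat v=Z^\top\hat u$, and $I-Q'$ to $\hat\sigma\hat u=Z\hat v$. This gives $\hat\sigma\Delta\le\frac\tau2\Delta+4z\zeta$. Since $\hat\sigma\ge\max(\tau,s-\tau/2)\ge(s+\tau)/3$,
$$\Delta\le\frac{24z\zeta}{s+\tau}.\tag{11}$$

Put $\xi=N''^\top w\sim\mathcal N(0,2\|w\|_2^2I)$, and let $\mathcal B$ be the unit ball of the range of $Q$. The map $\pi$ is odd and 1-Lipschitz. So the increments of the Gaussian process $x\mapsto\langle\xi,\pi(x)\rangle$ are dominated in mean square by those of $x\mapsto\langle\xi,x\rangle$. Conditionally on $N'$, the Sudakov–Fernique inequality gives
$$\mathbb E\sup_{x\in\mathcal B}|\langle\xi,\pi(x)\rangle|\le\mathbb E\|Q\xi\|_2\le\sqrt{2r}\,\|w\|_2 .$$
By Gaussian concentration, with probability $1-O(1/n)$ and for all $i$,
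$$\sup_{x\in\mathcal B}|\langle\xi,\pi(x)\rangle|\le C\sqrt{a\ell}\,\|w\|_2,\qquad\|P\xi\|_2\le C\sqrt{d\ell}\,\|w\|_2 .$$
This event does not involve $S^*$.

The vector $\pi(\hat v)-\pi(Q\hat v)$ lies in $\mathcal F$ and has norm at most $\Delta$. So by (11),
$$|\langle\xi,\pi(\hat v)\rangle|\le C\sqrt{a\ell}\,\|w\|_2+C\sqrt a\,\ell\,\frac{q(w)}{\sqrt n\,(s+\tau)} .$$
The cost of $w$ in (2) is at most $\Lambda$. Hence $q(w)\le\Lambda s+\Lambda\sqrt{q(w)}$, which implies $q(w)\le2\Lambda(s+\Lambda)\le2\Lambda(s+\tau)$. The last display is therefore at most $C\sqrt a\,\ell\Lambda/\sqrt n$. This proves (10). ∎

### A.2 The reconstruction lemma

**Lemma A.1 (Entrywise error of reconstruction).** *Let $L\in\mathcal L(a,0)$ and $AL=L$. Suppose $\|Z-L\|_2\le\tau/2$ and $\|\bar U-\widehat U\|_2,\|\bar V-\widehat V\|_2\le1/2$. Suppose also that all rows of $\Xi=A(Y-L)\bar V$ and $\Xi'=A(Y-L)^\top\bar U$ have norm at most $\tau\sqrt{a/n}$. Then*
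$$\|\operatorname{Rec}(A,Y,Z_\tau)-L\|_\infty\le57\,\tau a/n .$$

*Proof.* Put $D=L-Z_\tau$, so that $\|D\|_2\le3\tau/2$. If $Z_\tau=0$, then $\|L\|_\infty\le(a/n)\|D\|_2$ and we are done.

Otherwise, write
$$G=\bar U^\top Z_\tau\bar V=(\bar U^\top\widehat U)\,\widehat\Sigma\,(\widehat V^\top\bar V).$$
The two outer factors have inverses of norm at most 2. Hence $\|G^{-1}\|_2\le4/\tau$, and both $Z_\tau\bar VG^{-1}$ and $G^{-1}\bar U^\top Z_\tau$ have norm at most 2.

Let $K=\bar VG^{-1}\bar U^\top$. Since $\|\bar U\|_2,\|\bar V\|_2\le3/2$,
$$Z_\tau KZ_\tau=Z_\tau,\qquad\|Z_\tau K\|_2,\|KZ_\tau\|_2\le3,\qquad\|K\|_2\le9/\tau .$$
It follows that
$$LKL-L=DKZ_\tau+Z_\tau KD+DKD-D$$
has norm at most $31\tau$. This matrix equals $\Pi_U(LKL-L)\Pi_V$, so its entries are at most $31\tau a/n$ in absolute value.

Likewise $\|L\bar VG^{-1}\|_2\le2+9=11$. This matrix is fixed by $\Pi_U$, so its rows have norm at most $11\sqrt{a/n}$. The same bound holds for the columns of $G^{-1}\bar U^\top L$. Finally,
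$$\operatorname{Rec}(A,Y,Z_\tau)-L=(LKL-L)+\Xi G^{-1}\bar U^\top L+L\bar VG^{-1}\Xi'^\top+\Xi G^{-1}\Xi'^\top .$$
The four terms have entries bounded by $31$, $11$, $11$ and $4$ times $\tau a/n$, respectively. ∎

## B PROOFS: FEATURE INCOHERENCE ALONE

### B.1 Proof of Proposition 2.1

(i) Let $a=\mu^2d$ and $\zeta=C\sqrt\ell$. With probability $1-O(1/n)$, we have $\|N^*\|_\infty\le\zeta$ and $\|PN^*P\|_\infty\le\zeta a/n$.

Start from $L_0=0$, with $\zeta_t$ as in Step 3 of Algorithm 1 and $M$ in place of $M'$. The base case is (9). Iterate $L_{t+1}=P\operatorname{Clean}(M,L_t,\zeta_t)P$ for $t=0,\dots,T$. Since $\|PEP\|_\infty\le(a/n)\|E\|_2$, equation (7) gives
$$\|L_{t+1}-L\|_\infty\le5za\zeta_t/n\le\zeta_t/2 .$$
The first inequality at $t=T$ is the claim.

(ii) Let $J$ be the all-ones matrix on one $m\times m$ block of clusters, extended by zeros.

- If $z<3\log m$, compare $L_\pm=\pm J/(10m)$ with no outliers.
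- If $3\log m\le z<m/2$, compare $L_\pm=\pm c_0zJ/(m\sqrt{\log m})$, using Lemma 3.2 inside the block.

In both cases the observations are within $0.1$ in total variation, and $\|L_+-L_-\|_\infty\ge cz/(m\ell)$.

If $z\ge m/2$, split $J=J_1+J_2$ in a checkerboard pattern, so that both parts are $z$-sparse. The pairs $(L^*,S^*)=(bJ,-bJ_1)$ and $(0,bJ_2)$ produce the same observation for every $b$. ∎
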